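# On the Dispersion and the Third-Order Term of the Two-Hop Half-Duplex Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity $C$ of the discrete memoryless two-hop half-duplex (HD) relay channel is known. We study the largest number $M^*(n,\epsilon)$ of messages that can be conveyed in $n$ channel uses with error probability $\epsilon$. For independent links satisfying a regularity condition (unique optimal inputs and positive variance), we determine the exact dispersion $V$. If, in addition, $C$ is below the capacity of the relay-destination link and the source-relay link has no zero transition probability, we prove that
$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,Q^{-1}(\epsilon)-\Theta\big(n^{1/3}(\log n)^{2/3}\big).$$
The third-order term is thus polynomial in $n$, and the converse holds for every relaying strategy. For regular channels whose source-relay link has capacity to spare, the remainder is only $O(\log n)$. In the proposed code, the relay adapts its listening time to the noise, in slots whose positions depend on submessages that the destination does not yet know. As an example, we evaluate the result for binary symmetric channels (BSCs).

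## I. Introduction

In the two-hop HD relay channel, a source can reach a destination only through a relay that cannot listen while it transmits. Kramer [2] placed this channel within the framework of Cover and El Gamal [1] and showed that the relay's schedule can itself carry information. Lutz, Hausl, and Kötter [3] treated noise-free cascades. For noisy links, Zlatanov, Jamali, and Schober [4, Theorem 1] obtained an expression equivalent to
$$C=\max_{\nu}\min\{C_1\,\nu(0),\ I(\nu,p_2)\}. \tag{1}$$
Here $C_1$ is the capacity of the source-relay link, $p_2$ is the relay-destination link, $\nu$ is the relay's input distribution, and $\nu(0)$ is its listening probability, denoted by $1-P_U$ in [4].

Much less is known about how fast (1) is approached. The strong converse follows from general results of Fong and Tan [5] and of Kosut and Kliewer [6]. Bounds on error exponents [7] and one-shot achievability bounds [8] are also available. The closest second-order study known to us is [9], which treats the Gaussian degraded relay channel under expected power constraints and bounds the second-order term between $-O(n^{4/5})$ and $O(\sqrt n\log n)$. For the scheme of [4] with blocks of length $T$, the usual analysis gives a backoff of order $T+n\sqrt{(\log n)/T}$, which exceeds $n^{2/3}$. For a single link, in contrast, the second-order term is known exactly, and the remainder is typically logarithmic [10]–[12].

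In this paper, we refine (1) by two orders. We show that $\log M^*(n,\epsilon)=nC+O(\sqrt n)$ for all finite independent links, and we find the exact $\sqrt n$ term for regular channels. Our main result concerns regular channels whose capacity is below that of the second link and whose first link is strictly positive. For these, we prove matching bounds of order
$$\omega=\omega_n=n^{1/3}(\log n)^{2/3} \tag{2}$$
on the next term. Intuitively, building up and draining a backlog of order $T$ at the relay costs $T^2/n$. With such a backlog, the relay must identify new data about $n/T$ times, and each occasion costs order $\log T$. Balancing these costs gives (2). The converse makes the second cost rigorous without assuming that the relay decodes.

Several ingredients come from earlier work. Listening until decoding succeeds is the principle of dynamic decode-and-forward [13], and our stopping rule is that of [14]. Martingale normal approximations were used for feedback channels in [15], and semigroup methods for converses in [16]. The counting step of our converse is modelled on Lubell's proof of Sperner's theorem [17].

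## II. System Model

### A. Channel Model

All alphabets are finite and logarithms are natural. In slot $t$, the source sends $X_t$ and the relay sends $A_t$, where the relay's alphabet contains the silence symbol $0$. If $A_t=0$, the relay observes $Y_t\sim p_1(\cdot|X_t)$. Otherwise, $Y_t$ is a fixed symbol. The destination observes $Z_t\sim p_2(\cdot|A_t)$. The links are memoryless, have independent noise, and have capacities $C_1,C_2>0$.

We delete output letters that cannot occur. We also delete any $a\ne0$ with $p_2(\cdot|a)=p_2(\cdot|0)$, since the relay can replace it by $0$.

The message $W$ is uniform on $\{1,\dots,M\}$. A code makes $X^n$ a function of $W$, $A_t$ a function of $Y^{t-1}$, and $\hat W$ a function of $Z^n$. For fixed $\epsilon\in(0,1)$, $M^*(n,\epsilon)$ is the largest $M$ for which some code has $\Pr\{\hat W\ne W\}\le\epsilon$.

We write $Q$ for the Gaussian tail function and $f(s,t]=f(t)-f(s)$. The abbreviation *whp* means "except with probability $O(1/n)$". Implied constants never depend on the code being bounded, and $n$ is assumed large.

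### B. Weighted Form of the HD Constraint

Let $\mu^*$ achieve $C_1$ and let $\nu^*$ achieve (1). Since $C>0$, we have $0<\nu^*(0)<1$. With $\bar\lambda=1-\lambda$, the minimax theorem gives
$$C=\min_{0\le\lambda\le1}\max_\nu F_\lambda(\nu),\qquad F_\lambda(\nu)=\lambda C_1\nu(0)+\bar\lambda I(\nu,p_2).$$
If $C=C_2$, we take $\lambda=0$. If $C<C_2$, we take a minimizing $\lambda$. It lies in $(0,1)$, because $\max F_0=C_2$ and $\max F_1=C_1$ both exceed $C$, and this forces $C_1\nu^*(0)=C$. In both cases, $\nu^*$ maximizes $F_\lambda$ and $I(\nu^*,p_2)=C$.

Let $q_1=\mu^*p_1$ and $q_2=\nu^*p_2$ be the output distributions, and put $d_i(\cdot)=D(p_i(\cdot|\cdot)\|q_i)$. By the Kuhn–Tucker conditions, $q_1$ and $q_2$ are strictly positive, and
$$e_1(x)=C_1-d_1(x)\ge0,\qquad e_2(a)=C-\lambda C_1\mathbf 1\{a=0\}-\bar\lambda d_2(a)\ge0, \tag{3}$$
with equality on the supports of $\mu^*$ and $\nu^*$, respectively.

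### C. Information Densities and Dispersion

Put $\imath_1(x,y)=\log\frac{p_1(y|x)}{q_1(y)}$ and $\imath_2(a,z)=\log\frac{p_2(z|a)}{q_2(z)}$. Let $v_1(x)$ and $v_2(a)$ be their variances given the input, and define
$$V=\lambda^2\nu^*(0)\sum_x\mu^*(x)v_1(x)+\bar\lambda^2\sum_a\nu^*(a)v_2(a). \tag{4}$$

The channel is **regular** if $\mu^*$ is the only maximizer of $I(\cdot,p_1)$, $\nu^*$ is the only maximizer of $F_\lambda$, and $V>0$. By strict concavity, uniqueness holds whenever each link has linearly independent rows. Moreover, $V>0$ is automatic if $C<C_2$ and $p_1$ is strictly positive. Indeed, $v_1(x)=0$ would then imply $p_1(\cdot|x)=q_1$, which is impossible on the support of $\mu^*$.

Define
$$S_1(t)=\sum_{s\le t,\ A_s=0}\imath_1(X_s,Y_s),\qquad S_2(t)=\sum_{s\le t}\imath_2(A_s,Z_s),$$
$$\delta(t)=\sum_{s\le t}\big[e_2(A_s)+\lambda\mathbf 1\{A_s=0\}e_1(X_s)\big],$$
$$G(t)=\sum_{s\le t}\Big[\lambda\mathbf 1\{A_s=0\}\big(\imath_1(X_s,Y_s)-d_1(X_s)\big)+\bar\lambda\big(\imath_2(A_s,Z_s)-d_2(A_s)\big)\Big].$$
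Then $G$ is a martingale with bounded increments, and (3) gives
$$\lambda S_1(t)+\bar\lambda S_2(t)=tC+G(t)-\delta(t). \tag{5}$$

### D. A Normal Approximation

Let $\langle G\rangle_t$ denote the sum of the first $t$ conditional variances of a martingale $G$.

**Lemma 1.** *Fix $V,\kappa>0$. Let $G$ be any martingale on a finite probability space, with $G(0)=0$ and increments bounded by a fixed constant. Put $\Delta=|\langle G\rangle_n-nV|$. Then, uniformly in $G$ and in $x\in\mathbb R$,*
$$\Pr\{G(n)\ge x\sqrt{nV}+\kappa\Delta^2/n\}\le Q(x)+o(\omega/\sqrt n). \tag{6}$$

*Proof:* We use Bolthausen's bound [18], restated in [19, Corollary 1.4]. For $m\ge2$ increments bounded by $b$, and $s^2=\mathbb E\langle G\rangle_m$,
$$\sup_x\big|\Pr\{G(m)\ge xs\}-Q(x)\big|\le c_b\Big(\frac{m\log m}{s^3}+\big\|\langle G\rangle_m/s^2-1\big\|_\infty^{1/2}\Big). \tag{7}$$
The cited statement uses the natural filtration. On a finite space, an arbitrarily small centred perturbation makes the increments generate any given filtration, so (7) holds in general.

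Extend $G$ by independent $\pm1$ steps to length $m=\lceil(2+V)n\rceil$. Put $D=B\sqrt{n\omega}$ for a large constant $B$. Let $\tau_\pm$ be the first time that $\langle G\rangle_t\ge nV\pm D$, and let $\sigma=\max\{\tau_-,\min\{n,\tau_+\}\}$. Then $\langle G\rangle_\sigma=nV+O(D)$ surely. Applying (7) to the stopped martingale gives
$$\Pr\{G(\sigma)\ge x\sqrt{nV}\}\le Q(x)+O\big(\sqrt{D/n}\big).$$
The error is $O(n^{-1/6}(\log n)^{1/6})=o(\omega/\sqrt n)$.

Freedman's inequality [20] bounds the probability of a deviation $y$ within conditional variance $v$ by $2\exp(-y^2/(2v+2by))$. A union bound over starting times and integer $v$ shows that, whp, for all $s<t\le m$,
$$|G(s,t]|=O\Big(\sqrt{(\langle G\rangle_t-\langle G\rangle_s+\log n)\log n}\Big).$$
If $\sigma\ne n$, then $\Delta\ge D$, and the conditional variance between $n$ and $\sigma$ is at most $\Delta$. Hence $|G(n)-G(\sigma)|=O(\sqrt{\Delta\log n})$. Since $D^3=B^3n^2\log n$, this is at most $\kappa\Delta^2/n$ for large $B$. Therefore, whp, the event in (6) implies $G(\sigma)\ge x\sqrt{nV}$. ∎

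## III. Dispersion and Third-Order Term

### A. The Expansion

Define the remainder $\theta_n$ by
$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,Q^{-1}(\epsilon)-\theta_n. \tag{8}$$

**Theorem 1.** *For the channel of Section II and every $\epsilon\in(0,1)$, the following hold.*

1. *Without further assumptions, $\log M^*(n,\epsilon)=nC+O(\sqrt n)$.*
2. *If the channel is regular, then $\theta_n=O(n^{1/3}(\log n)^{2/3})$. In particular, $V$ is the dispersion.*
3. *If the channel is regular, $C<C_2$, and $p_1(y|x)>0$ for all $x,y$, then there are $c,c'>0$ such that, for all large $n$,*
$$c\,n^{1/3}(\log n)^{2/3}\le\theta_n\le c'\,n^{1/3}(\log n)^{2/3}.$$
4. *If the channel is regular and $C_1\nu^*(0)>C$, so that $C=C_2$, then $\theta_n=O(\log n)$.*

*Proof:* Section III-B shows that $\theta_n\le O(\omega)$ for every channel, and that $\theta_n\le O(\log n)$ if $C_1\nu^*(0)>C$. Section III-C proves the converses for parts 1–3.

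For the converse in part 4, note that a relay code induces a code for $p_2$ alone with a stochastic encoder, which can be made deterministic without loss. A channel with a unique capacity-achieving input and dispersion $V>0$ satisfies $\log M^*\le nC_2-\sqrt{nV}Q^{-1}(\epsilon)+\frac12\log n+O(1)$ by [12]. Since $\lambda=0$, the dispersion of $p_2$ is (4). ∎

### B. Achievability

We first treat the case $C_1\nu^*(0)=C$. Each submessage is sent in the *main* slots of one block, which fall slightly short of what the relay needs. It is completed in *reserve* slots of the next block. The relay listens to reserve slots until it decodes, and it transmits in the remaining ones.

*Blocks and Rates:* Put $K=\lfloor(n/\log n)^{1/3}\rfloor$, so that $K\log n\sim\omega$. For $1\le j\le K+1$, let
$$h_j=\sqrt K+\min\{j,K+1-j\},\qquad T_j=\Big\lfloor nh_j^2\Big/\sum_{i=1}^{K+1}h_i^2\Big\rfloor,\qquad t_j=T_1+\dots+T_j.$$
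Block $j$ consists of the slots in $(t_{j-1},t_j]$. The blocks end at $n'=t_{K+1}=n-O(K)$. They are followed by a tail of $\lceil B\omega\rceil$ slots, where the constant $B$ is chosen last. Since $\sum_ih_i^2=\Theta(K^3)$, we have $T_1,T_{K+1}=O(\omega)$ and
$$T_j=\Theta(h_j^2\log n),\quad |T_{j+1}-T_j|=O(h_j\log n),\quad \min\{t_{j+1},n'-t_{j+1}\}=O(h_j^3\log n). \tag{9}$$

Set $r=\sqrt VQ^{-1}(\epsilon)+\omega/\sqrt n$ and $R=C-r/\sqrt n$. The message is $w=(w_1,\dots,w_K)$, where $w_j$ takes $\lfloor e^{k_j}\rfloor$ values and
$$k_j=R\,[T_j+4(T_{j+1}-T_j)].$$
The suffix sums telescope:
$$\Sigma_j:=\sum_{i=j}^Kk_i=R(n'-t_{j+1})+R(T_{j+1}-3T_j+3T_{K+1}). \tag{10}$$
In particular, $\log M=nC-\sqrt{nV}Q^{-1}(\epsilon)-O(\omega)$. Since $T_{j+1}\le2T_j$, we also have $\Sigma_j\le R(n'-t_{j+1})-RT_j+O(\omega)$.

Let $g_j=bh_j\log n$ for a large constant $b$. For $j\le K$, put
$$\pi_j=\frac{k_j-g_j}{C_1T_j},\qquad \rho_{j+1}=\frac{2g_j}{C_1T_{j+1}},$$
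and set $\rho_1=0$ and $\pi_{K+1}=\nu^*(0)$. By (9),
$$\pi_j=\nu^*(0)+O(1/h_j),\qquad\rho_j=O(1/h_j). \tag{11}$$

*Codebooks:* All of the following are drawn independently.

- For each $j\le K$ and each value of $w_j$, draw an i.i.d. $\mu^*$ word indexed by the slots of blocks $j$ and $j+1$. Draw one dummy word in the same way for block $K+1$.
- The *key* of block $j$ is $(w_1,\dots,w_{j-2})$, and is empty for $j\le2$. For each key and each slot of block $j$, draw a label: main with probability $\pi_j$, reserve with probability $\rho_j$, and transmit otherwise. Also draw a nonzero relay letter from $\nu^*(\cdot\,|\,a\ne0)$.
- For each $w$, draw an i.i.d. $\nu^*$ word for the tail.

*Encoding, Transmission, and Decoding:* In block $j$, the source sends the current letter of the word for $w_j$ in main slots, using the dummy word if $j=K+1$. In reserve slots, it sends the current letter of the word for $w_{j-1}$. Otherwise, it sends an arbitrary letter.

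The relay obtains the key from its earlier decisions. It listens in all main slots, and in reserve slots until it has decoded $w_{j-1}$. In all other slots, it sends the drawn nonzero letter. In the tail, it sends the word of its decoded message.

The *score* of a candidate for $w_j$ is the sum of $\imath_1$, evaluated with the candidate's word, over the slots heard so far that carry $w_j$. The relay checks the scores after each heard reserve slot of block $j+1$. It adopts the first candidate whose score reaches $k_j+2\log n$. Let $\tau_{j+1}$ be that time, or $t_{j+1}$ if there is none.

The relay's word $a(w,\tau)$ is determined by its decoded message and by $\tau=(\tau_2,\dots,\tau_{K+1})$, which takes at most $n^K$ values. For fixed $(w,\tau)$, its letters are independent under the random codebook. Their laws $\nu_t^\tau$ give the zero symbol probability $\pi_j+\rho_j\mathbf 1\{t\le\tau_j\}$ in block $j$, and equal $\nu^*$ in the tail. Put $q_t^\tau=\nu_t^\tau p_2$. The destination outputs the unique $w$ for which some $\tau$ satisfies
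$$\sum_{t>t_{j+1}}\log\frac{p_2(Z_t|a_t(w,\tau))}{q_t^\tau(Z_t)}\ge\Sigma_j+(K+2)\log n\qquad\text{for all }j\le K. \tag{12}$$

*Errors at the Relay:* We analyze the *ideal run*, in which the relay is given the true submessages and stops when the true score reaches the threshold. Imagine that $p_1$ produces an output in every slot, whether heard or not.

The true information density summed over the main slots of block $j$ has mean $k_j-g_j$. Summed over all reserve slots of block $j+1$, it has mean $2g_j$. By Hoeffding's inequality and (9), for large $b$, whp all these sums are within $g_j/4$ of their means. Each main score then lies in $(0,k_j)$, and the threshold is crossed in the reserve slots with bounded overshoot.

The word of a wrong candidate is independent of the ideal run. The exponential of its score is therefore a nonnegative martingale with mean one, and it reaches the threshold with probability at most $e^{-k_j}n^{-2}$. By a union bound, the actual and ideal runs coincide whp.

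After time $t_{j+1}$, the relay hears only letters for $w_{j+1},\dots,w_K$ and the dummy word. Each final score is $k_i+O(\log n)$, and the omitted main score of $w_{j+1}$ is positive. The dummy word contributes $O(T_{K+1})$. Thus, whp,
$$S_1(t_{j+1},n']\le\Sigma_j+O(\omega)\qquad\text{for all }j\le K. \tag{13}$$

*Errors at the Destination:* At most $e^{\Sigma_j}$ messages first differ from the true one in position $j$. For such a message and any fixed $\tau$, the letters after $t_{j+1}$ are independent of the ideal run. Hence the exponential of the left side of (12) has mean one. Markov's inequality and a union bound show that some wrong message is accepted with probability at most $Kn^Kn^{-K-2}\le1/n$.

It remains to verify (12) for the true pair $(w,\tau)$. In the ideal run, the event $\{t\le\tau_j\}$ is determined by the past. Given the past, $A_t$ therefore has law $\nu_t^\tau=\nu^*+O(1/h_j)$, with the same support as $\nu^*$. In a listening slot, $X_t$ has law $\mu^*$. Consequently, $\delta(n')=0$ and
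$$\langle G\rangle_{n'}=nV+O\Big(\sum_jT_j/h_j\Big)=nV+O(K^2\log n). \tag{14}$$
Moreover, the conditional mean of $q_t^\tau(Z_t)/q_2(Z_t)$ is $1+O(h_j^{-2})$, and $\sum_jT_jh_j^{-2}=O(\omega)$. By Markov's inequality, whp, replacing $q_t^\tau$ by $q_2$ increases each sum in (12) by at most $O(\omega)$.

Put $\tilde G(t)=G(t)+(C-R)t$. By Azuma's inequality, whp $|\tilde G(s,t]|=O(\sqrt{(t-s)\log n})$ for all $s<t\le n'$. Apply this to the shorter of $(0,t_{j+1}]$ and $(t_{j+1},n']$. By (9),
$$\tilde G(t_{j+1},n']\ge\min\{\tilde G(n'),0\}-O(h_j^{3/2}\log n).$$
The last term is $o(T_j)$ uniformly in $j$, because $h_j\ge\sqrt K$. Combining (5), (10), and (13), we obtain
$$\bar\lambda\big(S_2(t_{j+1},n']-\Sigma_j\big)\ge\tilde G(t_{j+1},n']+RT_j-O(\omega)\ge\min\{\tilde G(n'),0\}-O(\omega). \tag{15}$$

If $V=0$, then $G\equiv0$ and $\tilde G(n')\ge0$. If $V>0$, apply Lemma 1 to $-G$, held constant after $n'$, with $x=r/\sqrt V$. By (14), $\Delta^2/n=O(\omega)$. Hence $\tilde G(n')\ge-O(\omega)$, except with probability
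$$Q(r/\sqrt V)+o(\omega/\sqrt n)=\epsilon-\Theta(\omega/\sqrt n).$$

Whp, the tail adds at least $CB\omega/2$ to every sum in (12). None of the preceding constants depends on $B$, so (12) holds for large $B$. The error probability averaged over codebooks is thus below $\epsilon$, and some deterministic codebook does as well. Its length is at most $n+\lceil B\omega\rceil$. Replacing $n$ by $n-\lceil B\omega_n\rceil$ proves $\theta_n\le O(\omega)$.

*The Case $C_1\nu^*(0)>C$:* Here $\lambda=0$, and no reserve slots are needed. Fix $R'\in(C,C_1\nu^*(0))$, and put
$$T=\lceil b\log n\rceil,\quad k=\log\lceil e^{R'T}\rceil,\quad \ell=nC-\sqrt{nV}Q^{-1}(\epsilon)-\log n,\quad K=\Big\lfloor\frac{\ell-2\log n}{k}\Big\rfloor-1.$$
Then $KT<n$. Use $K$ submessages with $e^k$ values each. In the $j$th block of length $T$, the source sends an i.i.d. $\mu^*$ word indexed by $w_j$. The relay sends an i.i.d. $\nu^*$ word indexed by $(w_1,\dots,w_{j-1})$. After block $K$, it sends such a word indexed by $w$.

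By Hoeffding's inequality, for large $b$, whp $S_1$ increases by at least $k+2\log n$ and $S_2$ by at most $k$ in every block. Threshold decoding at the relay therefore succeeds whp, as above.

The destination accepts a candidate if its word satisfies $S_2(jT,n]\ge(K-j+1)k+2\log n$ for all $j\le K$. Wrong candidates are accepted with total probability at most $K/n^2$. Whp, the true one is accepted whenever $S_2(n)\ge\ell$. The sum $S_2(n)$ has i.i.d. terms with mean $C$ and variance $V$. By the Berry–Esseen theorem, it falls below $\ell$ with probability at most $\epsilon-\Theta((\log n)/\sqrt n)$, and it never does so if $V=0$. Since $Kk=\ell-O(\log n)$, we obtain $\theta_n\le O(\log n)$.

### C. Converse

Fix any code with error probability at most $\epsilon$, and let $P$ be its law. Let $\tilde P$ be the law of $(Y^n,Z^n)$ when the same relay hears i.i.d. $q_1$ letters instead of the source. Define
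$$\alpha(t)=\log\frac{P(Y^t)}{\tilde P(Y^t)},\qquad\beta(t)=\log\frac{p_2(Z^t|A^t)}{P(Z^t|W)},\qquad\gamma(t)=\log\frac{P(Z^t)}{q_2(Z^t)},$$
where single-letter laws are extended to sequences as products. With $\imath(W;\cdot)=\log\frac{P(\cdot|W)}{P(\cdot)}$, we have
$$S_1(t)=\imath(W;Y^t)+\alpha(t),\qquad S_2(t)=\imath(W;Z^t)+\beta(t)+\gamma(t). \tag{16}$$
Thus $\alpha$ and $\gamma$ measure the mismatch of the output laws, while $\beta$ measures the noise that the relay passes on. The total *loss* is
$$\Omega=\lambda\alpha(n)+\bar\lambda\big(\beta(n)+\gamma(n)\big)+\delta(n)+7\log n.$$

Each of $e^{-\alpha(s,t]}$, $e^{-\beta(s,t]}$, and $e^{-\gamma(s,t]}$ has mean at most one. For $\beta$, this also holds conditionally on $(W,Y^s,Z^s)$. Hence, whp, all these increments are at least $-3\log n$. It follows that, whp,
$$\Omega\ge\log n,\qquad\max_{t\le n}\max\{\lambda\alpha(t),\beta(t),\gamma(t),\delta(t)\}\le O(\Omega). \tag{17}$$

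As in [21], the Markov chain $W-Y^n-\hat W$ gives
$$\Pr\{\hat W=W,\ \imath(W;Y^n)<\log(M/n)\}\le\frac1n\sum_{w,y^n}P(y^n)P(\hat W=w|y^n)=\frac1n.$$
The same bound holds for $Z^n$. By (5) and (16), whp, correct decoding implies
$$G(n)\ge\log M-nC+\Omega-8\log n. \tag{18}$$
Since $\operatorname{Var}G(n)=O(n)$, Chebyshev's inequality now proves part 1.

From here on, the channel is regular. Let $N_t(a)$ count the occurrences of $a$ in $A^t$.

**Lemma 2.** *Whp, $\max_{t\le n}\|N_t-t\nu^*\|_1$ and $\Delta=|\langle G\rangle_n-nV|$ are both $O(\sqrt{n\Omega})$.*

*Proof:* For all distributions $\nu$,
$$\|\nu-\nu^*\|_1=O\Big(\|\nu p_2-q_2\|_1+\sum_a\nu(a)e_2(a)\Big). \tag{19}$$
Indeed, $F_\lambda(\nu)=C-\sum_a\nu(a)e_2(a)-\bar\lambda D(\nu p_2\|q_2)$. By uniqueness, the expression in parentheses in (19) vanishes only at $\nu^*$. It is a continuous, positively homogeneous function of $\nu-\nu^*$ on the closed polyhedral cone of feasible directions, so compactness gives (19). The same argument applies to $(\mu^*,p_1,e_1)$.

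For any fixed distribution $\hat q$, the ratio $\hat q(Z^t)/P(Z^t)$ has mean at most one. Take a union bound over $t$ and the polynomially many types. Whp, the type $\hat q$ of $Z^t$ then satisfies
$$tD(\hat q\|q_2)\le\gamma(t)+O(\log n)\le O(\Omega).$$
Pinsker's inequality gives $\|t\hat q-tq_2\|_1=O(\sqrt{n\Omega})$. Azuma's inequality gives $\|t\hat q-N_tp_2\|_1=O(\sqrt{n\log n})$ whp. Also, $\sum_aN_t(a)e_2(a)\le\delta(t)=O(\min\{n,\Omega\})$. The first claim follows from (19).

If $\lambda>0$, repeat the argument for the heard letters, comparing $P(Y^n)$ with the laws obtained by replacing $q_1$ by $\hat q$ in $\tilde P$. Their type satisfies $N_n(0)D(\hat q\|q_1)\le\alpha(n)+O(\log n)$ whp. Consequently, the counts of source letters in listening slots equal $N_n(0)\mu^*+O(\sqrt{n\Omega})$. The second claim follows, also for $\lambda=0$, from
$$\langle G\rangle_n=\sum_{t\le n}\big[\lambda^2\mathbf 1\{A_t=0\}v_1(X_t)+\bar\lambda^2v_2(A_t)\big].\qquad∎$$

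By Lemma 2, there is a constant $\kappa>0$ such that $\kappa\Delta^2/n\le\Omega/2$ whp. Suppose that a deterministic number $\Omega_0$ satisfies $\Pr\{\Omega<\Omega_0\}=o(\omega/\sqrt n)$. Then (18) and Lemma 1 give
$$1-\epsilon\le Q\Big(\frac{\log M-nC+\Omega_0/2-8\log n}{\sqrt{nV}}\Big)+o(\omega/\sqrt n),$$
and hence
$$\log M\le nC-\sqrt{nV}Q^{-1}(\epsilon)-\Omega_0/2+o(\omega). \tag{20}$$
Taking $\Omega_0=0$ proves part 2.

For part 3, we must show that a loss of order $\omega$ is unavoidable. The key step concerns a single block. It states that the relay can rarely forward a linear amount of newly heard information while keeping both $\alpha$ and $\beta$ small.

**Lemma 3.** *Let $p_1$ be strictly positive. Consider $T$ channel uses with any message distribution and any source and relay encoders, and let $\Gamma(z^T|w)$ be any conditional distribution. If $T$ exceeds a constant depending only on the channel, then with probability at least $1-T^{-1/3}$, one of the following three inequalities fails:*
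$$\frac{P(Y^T)}{\tilde P(Y^T)}\le e^{\log^2T},\qquad\frac{p_2(Z^T|A^T)}{\Gamma(Z^T|W)}\le T^{1/20},\qquad\frac{p_2(Z^T|A^T)}{\tilde P(Z^T)}\ge e^{CT/2}. \tag{21}$$

*Proof:* Let $\mathbf Y$ contain an output of $p_1$ for every slot, whether heard or not, and let $\bar P$ be its marginal law. A vector $\mathbf y$ determines the relay's word $\mathbf a(\mathbf y)$ and its listening set $\mathcal L(\mathbf y)$. By induction over the slots, every vector that agrees with $\mathbf y$ on $\mathcal L(\mathbf y)$ produces the same relay behaviour. The first ratio in (21) therefore equals
$$g(\mathbf y)=\frac{\bar P(\mathbf y_{\mathcal L(\mathbf y)})}{q_1(\mathbf y_{\mathcal L(\mathbf y)})}.$$

For each destination sequence $z$, put $f_z(\mathbf y)=p_2(z|\mathbf a(\mathbf y))$. Its mean under $q_1^T$ is $\tilde P(z)$. Define
$$\hat f_z(\mathbf y)=f_z(\mathbf y)\,\mathbf 1\big\{g(\mathbf y)\le e^{\log^2T},\ f_z(\mathbf y)\ge e^{CT/2}\tilde P(z)\big\},$$
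$$\phi(w,\mathbf y)=\sum_z\min\{\hat f_z(\mathbf y),T^{1/20}\Gamma(z|w)\},\qquad J(\mathbf y,\mathbf y')=\sum_z\min\{\hat f_z(\mathbf y),\hat f_z(\mathbf y')\}.$$
Both $\phi$ and $J$ take values in $[0,1]$. The probability of (21) is at most $\Pi=\mathbb E\,\phi(W,\mathbf Y)$.

Starting from $\mathbf Y(0)=\mathbf Y$, replace each coordinate by a fresh $q_1$ letter at the times of its own independent rate-one Poisson clock. Call the resulting process $\mathbf Y(s)$.

*Step 1: A small perturbation separates the relay's words.* We claim that
$$\mathbb E\,J(\mathbf Y(0),\mathbf Y(s))\le2T^{-2}\qquad\text{for }T^{-19/20}\le s\le1. \tag{22}$$

First let the process start from $q_1^T$ instead of $\bar P$. Its semigroup $\mathcal H_s$ is reversible. By tensorization, it has a log-Sobolev constant $c_0>0$ independent of $T$, and hence satisfies $\|\mathcal H_sf\|_2\le\|f\|_{1+e^{-4c_0s}}$ [22]. For any set $E$ and $s\le1$, it follows that
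$$\Pr\{\mathbf Y(0)\in E,\ \mathbf Y(s)\in E\}=\|\mathcal H_{s/2}\mathbf 1_E\|_2^2\le q_1^T(E)^{1+\tanh(c_0s)}\le q_1^T(E)^{1+c_1s},$$
where $c_1=\tanh c_0$. By Markov's inequality, each level set $\{\hat f_z>u\}$ with $u\ge0$ has measure at most $e^{-CT/2}$. Integrating over $u$ and summing over $z$ gives
$$\mathbb E_{q_1^T}J(\mathbf Y(0),\mathbf Y(s))\le e^{-c_1CsT/2}. \tag{23}$$

We now transfer this bound to $\bar P$. Condition on the clocks and the fresh letters, so that $\mathbf y'=\mathbf Y(s)$ is a coordinatewise function of $\mathbf y=\mathbf Y(0)$. Write $\mathcal L=\mathcal L(\mathbf y)$ and $\mathcal L'=\mathcal L(\mathbf y')$.

Let $\varrho\in(0,1)$ bound the Bhattacharyya coefficient between $p_2(\cdot|0)$ and every other row. Since $\min\{u,v\}\le\sqrt{uv}$, we have $J(\mathbf y,\mathbf y')\le\varrho^{|\mathcal L'\setminus\mathcal L|}$. Vectors with $|\mathcal L'\setminus\mathcal L|>\ell:=2\log T/\log(1/\varrho)$ thus contribute at most $T^{-2}$.

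Changing $\mathbf y$ outside $\mathcal L\cup\mathcal L'$ changes neither of the two runs. The cylinders that fix $\mathbf y$ on $\mathcal L\cup\mathcal L'$ therefore partition the space, and $J,\mathcal L,\mathcal L'$ are constant on each. On a cylinder with $J>0$ and $|\mathcal L'\setminus\mathcal L|\le\ell$,
$$\bar P(\mathbf y_{\mathcal L\cup\mathcal L'})\le\bar P(\mathbf y_{\mathcal L})\le e^{\log^2T}q_1(\mathbf y_{\mathcal L})\le e^{\log^2T}\big(\min_yq_1(y)\big)^{-\ell}q_1(\mathbf y_{\mathcal L\cup\mathcal L'}).$$
Sum over these cylinders, remove the conditioning, and use (23). Their contribution is at most $\exp(O(\log^2T)-c_1CT^{1/20}/2)\le T^{-2}$. This proves (22).

*Step 2: Many such perturbations have nearly the same law.* Put $m=\lfloor T^{2/5}\rfloor$ and $s_i=iT^{-19/20}$ for $1\le i\le m$. Since $p_1$ is strictly positive, the pair $(W,\mathbf Y(s_i))$ has density
$$\Lambda_i(w,\mathbf y)=\prod_{t=1}^T\Big[1+(1-e^{-s_i})\Big(\frac{q_1(y_t)}{p_1(y_t|x_t(w))}-1\Big)\Big]$$
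with respect to $(W,\mathbf Y(0))$. Under the latter law, given $W$, the logarithms of the factors are independent, of size $O(s_i)$, and of mean $O(s_i^2)$. Since $Ts_i^2\le T^{-1/10}$, Hoeffding's inequality shows that $\Lambda_i\in[\frac12,2]$ except with probability $T^{-2}$.

Let $\chi_i$ be the indicator of $\Lambda_i(W,\mathbf Y(s_i))\in[\frac12,2]$. A change of measure gives
$$\mathbb E\big[\chi_i\,\phi(W,\mathbf Y(s_i))\big]\ge\tfrac12(\Pi-T^{-2}).$$
For $i<j$, the same change of measure, the Markov property, and (22) give
$$\mathbb E\big[\chi_i\,J(\mathbf Y(s_i),\mathbf Y(s_j))\big]\le4T^{-2}.$$

*Step 3: Counting along the chain.* Nonnegative numbers satisfy
$$\sum_i\min\{u_i,v\}\le v+\sum_{i<j}\min\{u_i,u_j\}.$$
To see this, bound the term with the largest $u_i$ by $v$, and pair every other index with that one. Apply the inequality for each $z$, using only indices with $\chi_i=1$. Summing over $z$ yields
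$$\sum_i\chi_i\,\phi(W,\mathbf Y(s_i))\le T^{1/20}+\sum_{i<j}\chi_i\,J(\mathbf Y(s_i),\mathbf Y(s_j)).$$
Taking expectations gives $\frac m2(\Pi-T^{-2})\le T^{1/20}+2m^2T^{-2}$. Hence $\Pi=O(T^{-7/20})$, which is at most $T^{-1/3}$ for large $T$. ∎

We now add up the losses of many blocks.

**Lemma 4.** *Under the assumptions of part 3, there is $c>0$ such that every code satisfies $\Pr\{\Omega\le c\,\omega\}=O(n^{-2/9})$.*

*Proof:* Put $T=\lceil\sqrt{n\omega}\rceil$ and $K=\lfloor n/T\rfloor$. Then $K\log n\sim\omega$ and $\log T\sim\frac23\log n$. For the $j$th block $(s,t]=((j-1)T,jT]$, define
$$\alpha_j=\alpha(s,t],\qquad\beta_j=\beta(s,t],\qquad\psi_j=\log\frac{p_2(Z_{s+1}^t|A_{s+1}^t)}{\tilde P(Z_{s+1}^t|Y^s)}.$$
Call the block *cheap* if $\alpha_j\le\log^2T$, $\beta_j\le\frac1{20}\log T$, and $\psi_j\ge CT/2$.

Condition on $(Y^s,Z^s)$. Given $Y^s$, the sequence $Z^s$ is independent of $(W,Y^n)$. The block is therefore an instance of Lemma 3, with the posterior law of $W$ and with $\Gamma(\cdot|w)=P(Z_{s+1}^t=\cdot\,|w,Z^s)$. The three logarithmic ratios in (21) are $\alpha_j,\beta_j,\psi_j$. Each block is thus cheap with probability at most $T^{-1/3}$. By Markov's inequality, at least $K/2$ blocks are cheap with probability at most $2T^{-1/3}=O(n^{-2/9})$.

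It suffices to show that, for small $c$, whp the event $\Omega\le c\omega$ forces at least $K/2$ cheap blocks. The implied constants below do not depend on $c\in(0,1]$. We write $u^\pm=\max\{\pm u,0\}$.

*First condition.* We have $\lambda>0$ and $\alpha_j\ge-3\log n$. By (17), $\sum_j\alpha_j^+=O(K\log n)$. Hence only $o(K)$ blocks have $\alpha_j>\log^2T$.

*Second condition.* Given $(W,Y^s,Z^s)$, the mean of $e^{\beta_j^-}\le1+e^{-\beta_j}$ is at most two. Therefore $\sum_j\beta_j^-\le K$, except with probability $(2/e)^K$. By (17), $\sum_j\beta_j^+\le K+O(c\omega)$. For small $c$, at most $K/4$ blocks have $\beta_j>\frac1{20}\log T$.

*Third condition.* Since $A^s$ is determined by $Y^s$,
$$e^{\imath(W;Z^t)-S_1(s)-\psi_j}=\frac{P(W|Z^t)}{P(W)}\cdot\frac{\tilde P(Y^s)}{P(Y^s|W)}\cdot\frac{\tilde P(Z^t|Y^s)}{p_2(Z^t|A^t)}.$$
The joint law is $P(w)P(y^t|w)p_2(z^t|a^t)$. Summing out $y_{s+1}^t$ shows that the mean of this quantity is at most
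$$\sum_{w,y^s,z^t}P(w|z^t)\tilde P(y^s)\tilde P(z^t|y^s)\le1.$$
Thus, whp, $\psi_j\ge\imath(W;Z^t)-S_1(s)-2\log n$ for all $j$.

Recall that $d_1\le C_1$ and $C_1\nu^*(0)=\sum_a\nu^*(a)d_2(a)=C$. Lemma 2 and Azuma's inequality give, whp and for all blocks,
$$S_1(s)\le sC+O(\sqrt{n\Omega}),\qquad S_2(t)\ge tC-O(\sqrt{n\Omega}).$$
By (16) and (17), $\imath(W;Z^t)\ge S_2(t)-O(\Omega)$. Consequently, $\psi_j\ge CT-O(\sqrt c\,T)\ge CT/2$ for every $j$ when $c$ is small.

At least $3K/4-o(K)$ blocks are therefore cheap. ∎

Since $n^{-2/9}=o(\omega/\sqrt n)$, Lemma 4 allows $\Omega_0=c\omega$ in (20). Thus $\theta_n\ge c\omega/3$ for large $n$, which completes the proof of Theorem 1.

## IV. Application Example: BSC

Let the links be BSCs with crossover probabilities $\zeta_1,\zeta_2\in(0,\frac12)$. With $H$ denoting binary entropy, $C_i=\log2-H(\zeta_i)$. Put $L_i=\log\frac{1-\zeta_i}{\zeta_i}$.

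**Corollary 1.** *Suppose that $C_1<2C_2$. Let $P_U\in(0,\frac12)$ solve*
$$(1-P_U)C_1=H(u)-H(\zeta_2),\qquad u=\zeta_2+(1-2\zeta_2)P_U,$$
*and put*
$$L=\log\frac{1-u}{u},\qquad\lambda=\frac{(1-2\zeta_2)L}{C_1+(1-2\zeta_2)L}.$$
*Then (8) holds with $\theta_n=\Theta(n^{1/3}(\log n)^{2/3})$, $C=(1-P_U)C_1$, and*
$$V=\lambda^2(1-P_U)\zeta_1(1-\zeta_1)L_1^2+\bar\lambda^2\zeta_2(1-\zeta_2)\big[(1-P_U)(L_2-L)^2+P_U(L_2+L)^2\big].$$
*If instead $C_1>2C_2$, then (8) holds with $C=C_2$, $V=\zeta_2(1-\zeta_2)L_2^2$, and $\theta_n=O(\log n)$.*

*Proof:* Both links are strictly positive and have linearly independent rows. Only the uniform input achieves $C_2$, so $C<C_2$ exactly when $C_1<2C_2$. In that case, $P_U=\nu^*(1)$ equalizes the two terms in (1). Stationarity of $F_\lambda$ gives $\lambda C_1=\bar\lambda(1-2\zeta_2)L$. Each information density takes two values given its input, and their differences are $L_1$, $L_2-L$, and $L_2+L$. Substitution in (4) gives $V$, and parts 3 and 4 of Theorem 1 give the remainders. ∎

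## V. Numerical Examples

Identical BSCs always fall under the first case of Corollary 1. The table gives two examples.

| $\zeta_1=\zeta_2$ | $P_U$ | $\lambda$ | $C$ (nats) | $V$ (nats²) |
|---|---|---|---|---|
| 0.01 | 0.230 | 0.644 | 0.490 | 0.088 |
| 0.1 | 0.241 | 0.657 | 0.279 | 0.181 |

The result for $\theta_n$ is asymptotic, and its constants have not been optimized. The table therefore specifies only the first two terms of (8).

## VI. Conclusions

For regular finite two-hop HD relay channels with independent links, we have determined the dispersion. If the capacity is below that of the second link and the first link is strictly positive, every code suffers a further loss of order $n^{1/3}(\log n)^{2/3}$, and adaptive listening attains this order. If the first link has capacity to spare, the remainder is $O(\log n)$.

The constant of the third-order term remains open. So does its exact order at the boundary $C=C_2=C_1\nu^*(0)$, and when $C<C_2$ but $p_1$ has zero entries; part 2 of Theorem 1 still applies to regular channels in both cases. Gaussian links are not covered by our proofs.
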